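# A computational classification of contextual partial monitoring games

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a polynomial-time supervised learner can be turned into a polynomial-time learner for a contextual partial monitoring game without losing its regret rate. Statistically, $\sqrt T$ regret is attainable exactly in locally observable games. For efficient learners the boundary lies elsewhere. Call a game *freely observable* if the feedback of each Pareto optimal action determines its loss difference with every neighbor. We show that, for every function class, nontrivial freely observable games are equivalent to online classification. All other locally observable games, including contextual bandits, are equivalent to apple tasting.

Our main result separates these two problems. We construct a class that has a polynomial-time agnostic online learner with regret $\tilde O(\sqrt T)$. Under the planted clique conjecture, every polynomial-time learner for this class has regret at least $T^{2/3-o(1)}$ in every game that is not freely observable. For black-box reductions the lower bound is unconditional and holds with i.i.d. contexts. An $\epsilon$-greedy rule matches it in all globally observable games. Finally, we identify a supervised oracle that is necessary and sufficient for efficient $\tilde O(\sqrt T)$ regret in realizable apple tasting.

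## 1 Introduction

A finite partial monitoring game $\mathcal G=(L,\Phi)$ has $k$ actions and $d$ outcomes, a loss matrix $L\in[0,1]^{k\times d}$ and a feedback matrix $\Phi\in\Sigma^{k\times d}$. In round $t$, an adversary fixes a context $x_t\in\mathcal X$ and an outcome $O_t$. The learner sees $x_t$, plays $A_t$, and is shown only the symbol $\sigma_t=\Phi_{A_tO_t}$. Its regret against a class $\mathcal H$ of policies is

$$\mathrm{Reg}_T=\sup_{h\in\mathcal H}\ \mathbb E\sum_{t=1}^T\big(L_{A_tO_t}-L_{h(x_t)O_t}\big).$$

Three examples illustrate the range of the model.

**Example 1: LLM routing.** A router either serves a weak model's answer or pays for a strong model. It learns whether the weak answer was right only if it pays:

$$L=\begin{pmatrix}0&1\\ 1/2&1/2\end{pmatrix},\qquad \Phi=\begin{pmatrix}\odot&\odot\\ \bot&\wedge\end{pmatrix}.$$

This is the apple tasting game of Helmbold et al. (2000).

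**Example 2: contextual bandits.** An outcome is a vector $o\in\{0,1\}^k$ with $k\ge2$, and $L_{ao}=\Phi_{ao}=o_a$.

**Example 3: guessing with hints.** Actions and outcomes lie in $[d]$. The loss is $|a-o|/d$ and the feedback is the sign of $a-o$.

The classification theorem (Bartók et al., 2014; Lattimore and Szepesvári, 2019) divides non-contextual games into trivial, easy, hard and hopeless games, with minimax regret $0$, $\Theta(\sqrt T)$, $\Theta(T^{2/3})$ and $\Theta(T)$. All three examples are easy. They have the same rate as if the outcome were revealed.

**Related work: efficient learning with partial feedback.** For large function classes, efficient algorithms delegate learning to a supervised oracle. Three kinds of oracle are commonly used.

- *Regression with a fast rate* gives $\sqrt T$ regret in contextual bandits (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022). Balagopalan et al. (2026), the starting point of this work, extend this to non-degenerate locally observable games under realizability.
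- *Exact empirical risk minimization* gives $\sqrt T$ regret in bandits with i.i.d. contexts (Agarwal et al., 2014; Banihashem and Hajiaghayi, 2026).
- *A classifier with $\sqrt T$ regret*, combined with uniform exploration, gives $T^{2/3}$ (see Langford and Zhang, 2007).

The first two oracles ask for more than a solution of the full-information problem. The third asks for exactly that, but loses the rate. This raises the question we study: if a class can be learned efficiently with $\sqrt T$ regret under full information, in which games can it still be learned efficiently with $\sqrt T$ regret? Further related work is discussed in Appendix A.

**Contributions.**

1. We show that every easy game is equivalent, under efficient reductions, either to online classification or to apple tasting. A linear-algebraic condition, free observability, decides which (Theorem 3.1).
2. We show that realizable apple tasting is equivalent, up to logarithmic factors, to a supervised oracle that only has to predict signs (Theorem 3.2).
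3. We prove that apple tasting is computationally harder than classification. The proof assumes the planted clique conjecture for general algorithms (Theorem 4.1), and needs no assumption for black-box reductions (Theorem 4.2). To our knowledge, this is the first computational separation between the regret exponents of two-armed contextual bandits and agnostic online learning.

Together these results determine the regret exponent that efficient supervised learning guarantees in every finite game (Corollary 4.3).

| Game | Unlimited computation | Polynomial time |
|---|---|---|
| Trivial | $0$ | $0$ |
| Nontrivial, freely observable (Example 3) | $1/2$ | $1/2$ |
| Locally but not freely observable (Examples 1, 2) | $1/2$ | $\mathbf{2/3}$ |
| Globally but not locally observable | $2/3$ | $2/3$ |
| Not globally observable | $1$ | $1$ |

## 2 Preliminaries

**Basic notation.** We write $z_+=\max\{z,0\}$, $L_a$ for row $a$ of $L$, and $\Delta(d)$ for the probability simplex. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The game is fixed and has rational losses, and $C_{\mathcal G}$ denotes a constant that depends only on the game. All horizons are at least $2$.

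**Signal matrix.** Let $S_a[\sigma,o]=\mathbb 1\{\Phi_{ao}=\sigma\}$. If the outcome has law $q$, the symbol produced by action $a$ has law $S_aq$.

### 2.1 Structure of partial monitoring games

The cell $\mathcal C_a$ is the set of $q\in\Delta(d)$ for which $a$ minimizes the expected loss. An action is *Pareto optimal* if its cell has dimension $d-1$. Let $\mathcal D_a=\{c:L_c=L_a\}$ be the set of *duplicates* of $a$, including $a$ itself.

Let $\Pi$ contain one representative of each Pareto optimal duplicate class. The game is *trivial* if $|\Pi|=1$. Two actions $a,b\in\Pi$ are *neighbors*, written $a\sim b$, if $\mathcal C_a\cap\mathcal C_b$ has dimension $d-2$. In that case let

$$\mathcal N_{ab}=\{c\in[k]:\mathcal C_a\cap\mathcal C_b\subseteq\mathcal C_c\}.$$

We allow degenerate and duplicate actions throughout. The following facts are standard, and Appendix B includes a proof.

**Lemma 2.1.**

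1. If $a\sim b$ and $c\in\mathcal N_{ab}$, then $L_c=(1-\kappa_c)L_a+\kappa_cL_b$ for some $\kappa_c\in[0,1]$.
2. If $a\sim b$, there is a rational $u\in\Delta(d)$ with full support whose set of optimal actions is exactly $\mathcal N_{ab}$.
3. For $a,c\in\Pi$, there are $\mu_{abc}\ge0$ with $L_a-L_c\le\sum_{b\sim a}\mu_{abc}(L_a-L_b)$ entrywise.

We write $\bar\kappa_{ab}\in[1/k,1]$ for the average of $\kappa_c$ over $\mathcal N_{ab}$.

### 2.2 Observability

A *witness* for neighbors $(a,b)$ is a function $w_{ab}:[k]\times\Sigma\to\mathbb R$ such that

$$L_{ao}-L_{bo}=\sum_{c=1}^k w_{ab}(c,\Phi_{co})\qquad\text{for all }o\in[d].$$

**Definition 2.1 (Observability).** A game is *globally observable* if every ordered pair of neighbors $(a,b)$ has a witness. It is *locally observable* if the witness can be supported on the actions in $\mathcal N_{ab}$. It is *freely observable* if the witness can be supported on $\mathcal D_a$.

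Free observability implies local observability. It says that a learner who keeps playing $a$ and its duplicates finds out, at no extra cost, whether $a$ is optimal. Every full-information game is freely observable, and so is Example 3. Examples 1 and 2 are not.

### 2.3 Learners, function classes and reductions

**Two binary problems.** In each round the adversary fixes a context $x_t$ and a label $y_t\in\{-1,1\}$. The learner sees $x_t$, outputs $Z_t\in\{0,1\}$ and gains $Z_ty_t$. Its regret against $g:\mathcal X\to\{0,1\}$ is $\mathbb E\sum_t(g(x_t)-Z_t)y_t$.

In **Classification**, $y_t$ is always revealed. In **Tasting**, it is revealed only if $Z_t=1$. Tasting is Example 1 up to scaling.

**Function classes.** We consider two versions of every problem.

- *Agnostic.* We are given $\mathcal B\subseteq\{0,1\}^{\mathcal X}$, which contains $0$ and is closed under $g\mapsto1-g$. The binary problems compete with $\mathcal B$. Games compete with
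$$\mathcal H_{\mathcal B}=\{h:\mathcal X\to\Pi\ :\ \mathbb 1\{h=c\}\in\mathcal B\text{ for all }c\}.$$
Labels and outcomes are arbitrary.
- *Realizable.* We are given $\mathcal F\subseteq[-1,1]^{\mathcal X}$, closed under $f\mapsto\alpha+\alpha'f$ for $|\alpha|+|\alpha'|\le1$. Labels have conditional mean $f(x_t)$ for an unknown $f\in\mathcal F$. In games, $O_t\sim q^*(x_t)$, where $\langle w,q^*(\cdot)\rangle\in\mathcal F$ for all $w\in[-1,1]^d$. Regret is measured against the best action for each context.

Every class of $\Pi$-valued policies generates such a $\mathcal B$ through its level sets. Every class of outcome models generates such an $\mathcal F$ through its linear functionals.

**Learners.** A learner is told the horizon and uses fresh random bits in every round. The adversary may be randomized and sees the whole past, including the learner's state. Our lower bounds never use the state.

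Regret bounds remain valid if the adversary stops early. In the agnostic binary problems it can pad with unbiased random labels, and in the realizable version regret only increases.

A learner is *efficient* if its running time is polynomial in the horizon and the context length. We write $\theta_t$ for the probability that $Z_t=1$, given the state and $x_t$. Rerunning the learner from its current state estimates $\theta_t$ to inverse-polynomial accuracy. We treat it as known exactly, which changes the regret bounds by at most $C_{\mathcal G}$.

**Reductions.** We write $P\preceq P'$ if any learner for $P'$ with horizon $T$ and regret $R$ yields a learner for $P$ with horizon $T$ and regret $C_{\mathcal G}(R+1)$. The new learner must run in polynomial time and access the class only through copies of the given learner.

## 3 Efficient reductions between games

**Theorem 3.1 (Equivalences).** Let $\mathcal G$ be nontrivial. The following hold for every class, in both the agnostic and the realizable version.

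1. $\text{Classification}\preceq\mathcal G$. If $\mathcal G$ is freely observable, then $\mathcal G\preceq\text{Classification}$.
2. If $\mathcal G$ is not freely observable, then $\text{Tasting}\preceq\mathcal G$. If $\mathcal G$ is locally observable, then $\mathcal G\preceq\text{Tasting}$.
3. If $\mathcal G$ is globally observable, an efficient Classification learner with horizon $n\le T$ and regret $R\ge1$ yields an efficient learner with
$$\mathrm{Reg}_T\le n+C_{\mathcal G}\,\frac Tn\,R+Te^{-n/6}.$$

The proof is in Appendix B. For $R=\sqrt{Dn}$ with $1\le D\le T$, part 3 gives regret of order $D^{1/3}T^{2/3}$.

### 3.1 One algorithm for all observable games

All the upper bounds come from Algorithm 1. It is a black-box, contextual form of Neighborhood Watch (Foster and Rakhlin, 2012), which uses the stationary-distribution idea of Blum and Mansour (2007). Copy $(a,b,c)$ proposes moving from $a$ to its neighbor $b$. In the analysis it competes with the set of contexts on which the best policy plays $c$.

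Let $\beta\ge1$ bound the witnesses. Suppose that $A_t$ is uniform on a set $\mathcal A$ that supports $w_{ab}$. The *witness label* is a random sign with mean $|\mathcal A|\,w_{ab}(A_t,\sigma_t)/(k\beta)$. Given $O_t$, its mean is $(L_{aO_t}-L_{bO_t})/(k\beta)$.

> **Algorithm 1**
>
> **Parameters:** a copy of a binary learner for each $(a,b,c)\in\Pi^3$ with $a\sim b$.
>
> For $t=1,\dots,T$:
>
> 1. Receive $x_t$, and obtain from each copy its probability $\theta_{t,abc}$.
> 2. Compute a stationary distribution $p_t$ of the Markov chain on $\Pi$ that moves from $a$ to $b\sim a$ with probability $k^{-2}\bar\kappa_{ab}\sum_c\theta_{t,abc}$, and otherwise stays put.
> 3. Draw $a\sim p_t$, and draw $(b,c)$ uniformly from $[k]^2$. If there is no copy $(a,b,c)$, play $a$. Otherwise use the rule for the type of game.
>    - *Freely observable.* Play uniformly from $\mathcal D_a$, and advance the Classification copy with the witness label.
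>    - *Locally observable.* Advance the Tasting copy. If it outputs $1$, play uniformly from $\mathcal N_{ab}$ and give it the witness label. If it outputs $0$, play $a$.
>    - *Globally observable.* With probability $\epsilon$, play uniformly from $[k]$ and advance the Classification copy with the witness label. Otherwise play $a$.

### 3.2 A necessary and sufficient oracle for apple tasting

By Theorem 3.1, Tasting is complete for the easy games. We next identify the supervised problem to which it corresponds.

**Definition 3.1 (Sign oracle).** A sign oracle for $\mathcal F$ with horizon $n$ and parameter $D$ takes a margin $\rho\in(0,1]$. It is a realizable Classification learner satisfying

$$\mathbb E\sum_{t=1}^n\big(|f(x_t)|-\rho\big)_+\,\mathbb 1\big\{Z_t\ne\mathbb 1\{f(x_t)>0\}\big\}\le\frac D\rho .$$

An online regression oracle with cumulative squared error $D$ gives a sign oracle. Indeed, if $\hat f$ has the wrong sign, then $(|f|-\rho)_+\le f^2/(4\rho)\le(\hat f-f)^2/(4\rho)$.

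**Theorem 3.2.** In the realizable version, for every $\mathcal F$ and $D\ge1$, the following conversions take polynomial time.

1. A sign oracle with horizon $T$ and parameter $D$ yields a Tasting learner with regret $O(\sqrt{DT}\ln T)$.
2. A Tasting learner with regret at most $\sqrt{DT}$ for every horizon $T\le n^2$ yields a sign oracle with horizon $n$ and parameter $O(D\ln n)$.

The proof is in Appendix C. Thus an efficient $\sqrt T$ learner for a game that is not freely observable contains a supervised learner with a fast rate. At constant margin, that learner makes only $\tilde O(D)$ mistakes.

## 4 Apple tasting is harder than classification

Suppose that a hidden $\delta$ fraction of the contexts have positive mean label, and that the others have noisy labels with negative mean. Suppose also that an efficient algorithm needs about $\delta^{-2}$ labels to find the hidden set.

A supervised learner can wait for those labels. For $n\le\delta^{-2}$, ignoring the hidden set costs $\delta n\le\sqrt n$. A Tasting learner pays a constant for each label, so its regret is of order $\min\{\delta T,\delta^{-2}\}$. This equals $T^{2/3}$ when $\delta=T^{-1/3}$.

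The difficulty is that the supervised learner must work on *every* sequence, including sequences with invented labels or repeated examples. A reduction may feed it such sequences in order to extract the hidden set.

### 4.1 Polynomial-time learners

In the planted clique model, a uniformly random $s$-subset of $[N]$ is made a clique, and every other edge is present independently with probability $1/2$.

**Assumption 4.1 (Planted clique; see Jerrum, 1992; Alon et al., 1998).** For every $\epsilon>0$, no randomized polynomial-time algorithm, given the graph and $s$, finds the planted clique with probability at least $1/2$ for infinitely many pairs $(N,s)$ with $1\le s\le N^{1/2-\epsilon}$.

**Theorem 4.1 (Computational separation).** There are classes $\mathcal B_N$, $N\ge3$, of polynomial-time computable functions on contexts of length $O(N^2)$ with the following properties.

1. An efficient agnostic Classification learner has regret $O(\sqrt{n\ln N}\,\ln^{3/2}n)$ for every horizon $n$.
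2. A Tasting learner with unlimited computation has regret $O(\sqrt{T\ln T})$.
3. Suppose that Assumption 4.1 holds. Fix $\epsilon>0$ and an efficient Tasting learner. For all large perfect squares $N$, its regret at horizon $T=N^{3/2}$ is at least $T^{2/3-\epsilon}$ on some instance.

In part 3 the contexts are adaptive and the labels are stochastic. For some $g\in\mathcal B_N$, the label has mean $1$ where $g=1$ and mean $-1/2$ where $g=0$.

### 4.2 Black-box reductions

A *black-box learner* accesses the class only by calling a Classification learner. A call consists of a horizon, an arbitrary labeled history and a context, and it returns the probability $\theta$. The black-box learner may use unlimited computation.

**Theorem 4.2 (Unconditional oracle lower bound).** There are absolute constants $c,C>0$ such that the following holds for $C\le D\le T$. For every black-box Tasting learner that makes at most $e^D$ calls, there exist:

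- a class $\mathcal B$ of at most four functions;
- an agnostic Classification learner for $\mathcal B$ with regret at most $C\sqrt{(D+\ln n)\,n\ln n}$ for every horizon $n$;
- an i.i.d. instance whose optimal policy lies in $\mathcal B$,

on which the black-box learner has regret at least $cD^{1/3}T^{2/3}$.

Both theorems are proved in Appendix D. Theorem 4.2 matches Theorem 3.1(3) in both $D$ and $T$, up to logarithmic factors. Taking $D=\ln^2T$ rules out every polynomial number of calls.

### 4.3 The classification

Call a sequence of agnostic classes *tractable* if it has an efficient Classification learner with regret $\sqrt n\,\mathrm{polylog}(n\ell)$, where $\ell$ is the context length. Let $\alpha(\mathcal G)$ be the infimum of those $\alpha\ge0$ for which every tractable sequence has an efficient learner in $\mathcal G$ with regret $T^\alpha\,\mathrm{polylog}(T\ell)$.

**Corollary 4.3 (Computational classification).** Under Assumption 4.1,

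$$\alpha(\mathcal G)=\begin{cases}0&\text{if $\mathcal G$ is trivial,}\\ 1/2&\text{if $\mathcal G$ is nontrivial and freely observable,}\\ 2/3&\text{if $\mathcal G$ is globally but not freely observable,}\\ 1&\text{otherwise.}\end{cases}$$

*Proof.* The upper bounds $0$ and $1$ are immediate, and the others are parts 1 and 3 of Theorem 3.1. The lower bound $2/3$ follows from Theorem 4.1 and $\text{Tasting}\preceq\mathcal G$. Since $\mathcal H_{\mathcal B}$ contains the constant policies, the remaining lower bounds follow from the non-contextual classification theorem. ∎

Consider, for example, two-armed bandits with the policy class $\mathcal H_{\mathcal B_N}$. Regret $\tilde O(\sqrt T)$ is attainable in polynomial time if both losses are revealed. It is also attainable with bandit feedback if time is unlimited. With bandit feedback and polynomial time, the exponent is $2/3$.

The reduction from Tasting preserves stochastic outcomes and i.i.d. contexts. So in every game that is not freely observable, both lower bounds hold with $O_t\sim q^*(x_t)$ and with the optimal policy in the class.

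## 5 Conclusion and future work

Local observability determines when partial feedback is statistically as good as full information. Free observability determines when it is also computationally as good. In the games between the two, no efficient reduction to classification improves on the exponent of $\epsilon$-greedy. In the realizable version, efficient $\sqrt T$ regret in these games requires a fast-rate supervised oracle.

Theorem 4.1 is conditional, and it uses adaptively chosen contexts of polynomial length. For i.i.d. contexts we prove the separation only against black-box reductions. It remains open to prove it for all efficient learners with i.i.d. contexts, and to base it on one-way functions. We have not optimized the constants $C_{\mathcal G}$.

# Appendix

## A Additional discussion of related work

**Other computational separations.** Hazan and Koren (2016) separate online learning from offline optimization. Golowich et al. (2024) separate exploration in multi-step reinforcement learning from regression. Brukhim et al. (2025) prove hardness for structured bandits with large action sets. Our separation already holds with two actions and one step per round, and the supervised learner is online and agnostic.

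**Rare positives and label noise.** Kalai and Servedio (2005) show that label noise can prevent black-box boosting. Diakonikolas et al. (2023) give statistical-query evidence that efficiently learning noisy margin halfspaces to error $\epsilon$ requires a sample size scaling as $\epsilon^{-2}$ rather than $\epsilon^{-1}$. These are the closest precedents for the mechanism of Section 4. We need such a gap for a class that also has an efficient agnostic learner. The use of planted clique to obtain gaps in statistical rates follows Berthet and Rigollet (2013).

## B Analysis of the reductions

### B.1 Proof of Lemma 2.1

**Part 1.** The face $\mathcal C_a\cap\mathcal C_b$ spans a hyperplane of $\mathbb R^d$. Both $L_c-L_a$ and the nonzero vector $L_b-L_a$ vanish on it, so $L_c-L_a=\kappa_c(L_b-L_a)$. Evaluating at interior points of $\mathcal C_a$ and of $\mathcal C_b$ gives $\kappa_c\ge0$ and $\kappa_c\le1$.

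**Part 2.** Take a rational point $u$ in the relative interior of the face. The hyperplane separates two full-dimensional cells, so it passes through the interior of the simplex. Hence $u$ has full support. If $c$ is optimal at $u$, then the function $q\mapsto(L_c-L_a)q$ is nonnegative on the face and zero at $u$. It therefore vanishes on the face, and $c\in\mathcal N_{ab}$.

**Part 3.** The Pareto optimal cells cover the simplex. So every facet of $\mathcal C_a$ that is not on the boundary of the simplex meets the cell of some neighbor in dimension $d-2$. It follows that the cone generated by $\mathcal C_a$ is

$$\{q\ge0:(L_a-L_b)q\le0\text{ for all }b\sim a\}.$$

On this cone $(L_a-L_c)q\le0$, and Farkas' lemma gives the claim. ∎

### B.2 Proof of the upper bounds in Theorem 3.1

In the freely and locally observable cases, set $\epsilon=1$ and $\tau=T$. In the globally observable case, set $\epsilon=n/(2T)$. Let $\tau$ be the round of the $n$-th exploration, or $T$ if there are fewer, and play arbitrarily after $\tau$. The Chernoff bound gives $\mathbb P(\tau<T)\le e^{-n/6}$.

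For $g:\mathcal X\to\{0,1\}$, define

$$V_{abc}(g)=\mathbb E\sum_{t\le\tau}p_{ta}\,g(x_t)\,(L_{aO_t}-L_{bO_t}).$$

Define $\hat V_{abc}$ in the same way, with $\theta_{t,abc}$ in place of $g(x_t)$.

Copy $(a,b,c)$ is advanced in round $t$ with probability $\epsilon p_{ta}/k^2$, independently of its own fresh random bits. The environment and the rest of Algorithm 1 together form a valid adversary for this copy. In the realizable version its mean label is $(L_a-L_b)q^*(x)/(k\beta)$, which lies in $\mathcal F$.

Fix a comparator $h$. The regret bound of the copy applies to $g=0$ and to $g=\mathbb 1\{h=c\}$. Hence

$$\big(V_{abc}(\mathbb 1\{h=c\})\big)_+\le\hat V_{abc}+k^3\beta R/\epsilon. \tag{1}$$

Stationarity of $p_t$ gives the vector identity

$$\sum_{a,b,c}p_{ta}\,\bar\kappa_{ab}\,\theta_{t,abc}\,(L_a-L_b)=0, \tag{2}$$

so $\sum_{a,b,c}\bar\kappa_{ab}\hat V_{abc}=0$. Multiply (1) by $\bar\kappa_{ab}\in[1/k,1]$ and sum over the copies. This gives

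$$\sum_{a,b,c}\big(V_{abc}(\mathbb 1\{h=c\})\big)_+\le k^7\beta R/\epsilon.$$

By Lemma 2.1(3),

$$\mathbb E\sum_{t\le\tau}\sum_ap_{ta}\big(L_{aO_t}-L_{h(x_t)O_t}\big)\le\sum_{a,b,c}\mu_{abc}V_{abc}(\mathbb 1\{h=c\})\le C_{\mathcal G}R/\epsilon. \tag{3}$$

It remains to compare the expected loss of $A_t$ with that of $p_t$.

- In the freely observable case they are equal, because $A_t$ is a duplicate of $a$.
- In the locally observable case, uniform play on $\mathcal N_{ab}$ has loss vector $L_a+\bar\kappa_{ab}(L_b-L_a)$. So they are equal by (2).
- In the globally observable case they differ by at most $\epsilon$ in each round up to $\tau$. The later rounds cost at most $Te^{-n/6}$ in expectation.

Adding these terms to (3) proves the three bounds. ∎

### B.3 Proof of the converse reductions in Theorem 3.1

Choose neighbors $(a,b)$ and a rational vector $v$ with $\sum_ov_o=0$ and $(L_a-L_b)v=1$.

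If the game is not freely observable, we can choose $(a,b)$ so that $L_a-L_b$ lies outside the span of the rows of the matrices $S_c$, $c\in\mathcal D_a$. We then also require $S_cv=0$ for all $c\in\mathcal D_a$. This implies $\sum_ov_o=0$.

Take $u$ and $\kappa_c$ from Lemma 2.1, and set $\kappa_c=1$ for $c\notin\mathcal N_{ab}$. Choose $\lambda>0$ so small that $u\pm\lambda v/\kappa_c\in\Delta(d)$ whenever $\kappa_c>0$, and so that

$$(L_a-L_c)(u+\lambda yv)\le-\lambda\qquad\text{for all }c\notin\mathcal N_{ab},\ y\in[-1,1].$$

This is possible because those actions are strictly suboptimal at $u$. Then

$$(L_a-L_c)(u+\lambda yv)\le\lambda\kappa_cy\qquad\text{for all }c\in[k],\ y\in[-1,1], \tag{4}$$

with equality for $c\in\mathcal N_{ab}$.

Given a learner for $\mathcal G$, pass it $x_t$, obtain its action $c$, and output $Z_t=1$ with probability $\kappa_c$. Its feedback is generated as follows.

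- In Classification, draw an outcome from $u+\lambda y_tv$.
- In Tasting, draw an outcome from $u+\lambda y_tv/\kappa_c$ if $Z_t=1$, and from $u$ if $Z_t=0$.

In both cases, given $c$ and $y_t$, the resulting symbol has law $S_c(u+\lambda y_tv)$. For Tasting this follows by averaging over $Z_t$ when $\kappa_c>0$. When $\kappa_c=0$, we have $c\in\mathcal D_a$ and hence $S_cv=0$.

The simulated learner therefore faces a valid adversary with $O_t\sim u+\lambda y_tv$. After each round, that adversary draws the remaining variables of the simulation from their conditional law given the action and the symbol.

Let $h$ play $b$ where $g=1$ and $a$ where $g=0$. If $g\in\mathcal B$, then $h\in\mathcal H_{\mathcal B}$. By (4), the regret against $h$ is at least $\lambda\,\mathbb E\sum_t(g(x_t)-Z_t)y_t$.

If the labels have mean $f(x)$, the simulated outcomes follow $q^*(x)=u+\lambda f(x)v$. For $g=\mathbb 1\{f>0\}$, the policy $h$ is optimal under $q^*$. Since $u\pm\lambda v\in\Delta(d)$, the closure property of $\mathcal F$ gives $\langle w,q^*(\cdot)\rangle\in\mathcal F$ for all $w\in[-1,1]^d$. ∎

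## C Proof of Theorem 3.2

From a label with mean $f(x)$, random rounding produces a label with mean $\alpha+\alpha'f(x)$ whenever $|\alpha|+|\alpha'|\le1$.

### C.1 From a sign oracle to Tasting

We may assume $D\le T$. Choose $J\ge1$ so that $\epsilon=2^{-J}$ is within a factor $2$ of $\sqrt{D/T}$. For $0\le j<J$, let $\rho_j=2^{-j}$ and $\nu_j=\epsilon/\rho_j$, so that $\sum_j\nu_j=1-\epsilon$. Copy $j$ of the oracle has margin $\rho_j/4$ and receives labels with mean $f/2+\rho_j/4$.

In each round, select level $j$ with probability $\nu_j$, or no level with probability $\epsilon$. Query copies $0,\dots,j-1$ without advancing them. If they all output $1$, taste, and advance copy $j$ with the label. In every other case do not taste.

Let $\theta_j$ be the probability that copy $j$ outputs $1$ in the current round, and define

$$\pi_j=\prod_{i<j}\theta_i,\qquad e_j=(1-\theta_j)f_++\theta_j(-f-\rho_j)_+.$$

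Copy $j$ is advanced with probability $\nu_j\pi_j$, and its expected error in Definition 3.1 is then $e_j/2$. Hence

$$\mathbb E\sum_t\pi_je_j\le\frac{8D}{\nu_j\rho_j}=\frac{8D}\epsilon.$$

We taste with probability $\sum_j\nu_j\pi_j\ge(1-\epsilon)\pi_J$. If $f>0$, the regret of the round is at most

$$\epsilon+(1-\pi_J)f=\epsilon+\sum_j\pi_je_j.$$

If $f\le0$, the regret is $\sum_j\nu_j\pi_j|f|$. The term $j=0$ is at most $\epsilon$. For $j\ge1$,

$$\nu_j\pi_j|f|\le\nu_j\rho_{j-1}+\pi_{j-1}\theta_{j-1}(|f|-\rho_{j-1})_+=2\epsilon+\pi_{j-1}e_{j-1}.$$

The total regret is therefore at most $2J\epsilon T+8JD/\epsilon=O(\sqrt{DT}\ln T)$. ∎

### C.2 From Tasting to a sign oracle

We build a cascade in which examples are routed by predictions and never by their own labels, as in martingale boosting (Long and Servedio, 2005).

**A filter.** Let $m\ge1024D/\rho^2$ and $r=\lfloor\rho^2m/(1024D)\rfloor$. A filter of capacity $m$ runs a Tasting learner with horizon $mr$ on labels with mean $f/2-\rho/4$. It shows each of at most $m$ examples to this learner repeatedly, until the learner tastes or has declined $r$ times.

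If the learner never tastes, the filter predicts $0$. Otherwise it *passes* the example on, and delivers the label once it is revealed. This simulates a realizable Tasting instance, whose regret is at most $\sqrt{Dmr}\le\rho m/32$.

A passed example with $f\le0$ contributes at least $\rho/4$ to this regret. So in expectation at most $m/8$ such examples are passed.

An example that is not passed contributes at least $r(f-\rho)_+/2$. So the expected error of the filter, in the sense of Definition 3.1, is at most $\rho m/(16r)\le128D/\rho$.

**A stage.** A stage consists of a filter followed by its mirror image, which uses negated labels and predicts $1$. Every example satisfies $f\le0$ or $f\ge0$. So a run of a stage on at most $m$ inputs passes at most $m/4$ examples in expectation, and has expected error at most $256D/\rho$.

**The cascade.** Round $n$ up to a power of two. Stage $i\ge0$ has capacity $m_i=n2^{-i}$ and restarts after every $m_i$ inputs. Stage $0$ receives all examples, and each later stage receives those passed by the previous one. If $z_i$ is the expected number of runs of stage $i$, then $z_0=1$ and

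$$z_{i+1}\le1+\frac{z_im_i/4}{m_{i+1}}=1+\frac{z_i}2.$$

Hence $z_i\le2$ for all $i$.

At the first $i$ with $m_i<1024D/\rho^2$, replace the stage by the Tasting learner itself, used as a classifier. Each of its runs has expected error at most $\sqrt{Dm_i}\le32D/\rho$. Summing over the $O(\ln n)$ stages gives total error $O(D\ln n/\rho)$. ∎

## D Proofs of the lower bounds

### D.1 Learning repeated contexts

Both constructions use the following predictor, which is based on the potential method of Cover (1965). It handles repeated contexts without any knowledge of the hidden set.

**Lemma D.1 (Safe bettor).** For each horizon $n$ there is an efficient deterministic rule for choosing $\theta_t\in[0,1]$ such that, for all labels and all $m\le n$,

$$\sum_{t\le m}\theta_ty_t\ge\Big(\sum_{t\le m}y_t-\tau_m\Big)_+-\frac1n,\qquad \tau_m=9\sqrt{m\ln n}.$$

*Proof.* Split time into epochs of lengths $M=1,2,4,\dots$. Within an epoch, let $Y$ be the sum of its first $i$ labels, and set

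$$F(Y,i)=\mathbb E\big(Y+U_{M-i}-\sqrt{6M\ln n}\big)_+,$$

where $U_j$ is a sum of $j$ independent uniform signs. Predict

$$\theta=\tfrac12\big[F(Y+1,i+1)-F(Y-1,i+1)\big]\in[0,1].$$

Then $\theta y=F(Y+y,i+1)-F(Y,i)$. By Jensen's inequality, the gain in the epoch is at all times at least $(Y-\sqrt{6M\ln n})_+-F(0,0)$. Hoeffding's inequality gives $F(0,0)\le Mn^{-3}$.

Every epoch started by round $m$ has $M\le m$. Over these epochs, $\sum M\le2n$ and $\sum\sqrt{6M\ln n}\le9\sqrt{m\ln n}$. Subadditivity of $z\mapsto z_+$ completes the proof. ∎

We also use the following *closure step*. Suppose that we have a Classification learner for a set $\mathcal B_0$ of functions. Running it on negated labels and complementing its output gives a learner for $\{1-g:g\in\mathcal B_0\}$. Exponential weights over these two learners and the two constants competes with all these functions, at an extra cost of $O(\sqrt n)$.

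### D.2 Recovering a clique from any rich subset

Let $\Gamma$ be a graph on $[N]$ in which every vertex counts as adjacent to itself. Let $M$ be its $\pm1$ adjacency matrix. For a clique $K$ of size $s$, put $W=M-\mathbf 1_K\mathbf 1_K^\top$. We write $W_V$ and $M_V$ for principal submatrices.

Fix a large absolute constant $C_0\ge1$. Call $(\Gamma,K)$ *good* if $s\ge20C_0^2\ln N$ and:

- **(G1)** $\|W_V\|\le C_0\sqrt{|V|\ln N}$ for every $V\subseteq[N]$;
- **(G2)** every vertex outside $K$ has at most $3s/4$ neighbors in $K$.

In the planted model with $s/\ln N\to\infty$, the pair is good with probability $1-o(1)$. To see this, note that the entries of $W$ above the diagonal are independent, centered and bounded by $1$, and that its diagonal has norm at most $1$. So for a fixed nonempty $V$ and an absolute constant $C$,

$$\mathbb P\big(\|W_V\|>C(\sqrt{|V|}+t)\big)\le4e^{-t^2}$$

(Vershynin, 2018, Corollary 4.4.8). Taking $t^2=3|V|\ln N$ and a union bound gives (G1). By Hoeffding's inequality, (G2) fails with probability at most $Ne^{-s/8}$.

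The next lemma applies the spectral method of Alon et al. (1998) to arbitrary vertex sets. Let $C_1=300C_0$.

**Lemma D.2 (Decoder).** If $(\Gamma,K)$ is good, then $K$ is the only $s$-clique of $\Gamma$. There is a polynomial-time algorithm that, given $(\Gamma,s,V)$, returns either an $s$-clique or failure. It returns $K$ whenever $(\Gamma,K)$ is good and

$$|V\cap K|>C_1\sqrt{|V|\ln N}. \tag{5}$$

*Proof.* By (G2), any other $s$-clique contains a set $V'$ of at least $s/4$ vertices outside $K$. Then $\|W_{V'}\|=|V'|$, which contradicts (G1).

Now suppose that (5) holds. Let $j=|V\cap K|$ and $z=\mathbf 1_{V\cap K}/\sqrt j$, so that $M_V=jzz^\top+W_V$. By the Davis–Kahan theorem (Yu et al., 2015, Corollary 1), a suitably signed top unit eigenvector $\xi$ of $M_V$ satisfies

$$\|\xi-z\|\le2^{3/2}\|W_V\|/j\le1/100.$$

The algorithm tries both signs and every value of $j$. For the correct choice, the set $U=\{i\in V:\xi_i\ge1/(2\sqrt j)\}$ differs from $V\cap K$ in at most $4j/10^4$ vertices. Thus $|U\cap K|\ge0.9|U|$ and $|U|\ge j/2\ge C_1^2\ln N/2$.

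Let $K'$ be the set of all vertices with at least $0.9|U|$ neighbors in $U$. Then $K\subseteq K'$. For any $F\subseteq K'\setminus K$ with $|F|\le|U|$, applying (G1) to $F\cup U$ gives

$$0.8|F||U|\le\mathbf 1_F^\top W\mathbf 1_U\le\sqrt{|F||U|}\cdot C_0\sqrt{2|U|\ln N}.$$

So $|F|\le4C_0^2\ln N<|U|$. It follows that $|K'\setminus K|\le4C_0^2\ln N<s/4$.

By (G2), the vertices of $K'$ with at least $s$ neighbors in $K'$ are exactly those of $K$. The algorithm returns this set if it is an $s$-clique. ∎

### D.3 Proof of Theorem 4.1

A context is a triple $(\Gamma,s,i)$, where $\Gamma$ is a graph on $[N]$ and $s,i\in[N]$. For each good pair $(\Gamma,K)$, let $g_{\Gamma,K}$ be the indicator of the set $\{(\Gamma,|K|,i):i\in K\}$. The class $\mathcal B_N$ consists of these functions, their complements and the two constants. By Lemma D.2, each pair $(\Gamma,s)$ supports at most one function $g_{\Gamma,K}$.

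**Part 1.** We treat each pair $(\Gamma,s)$ separately, in two phases.

In the first phase, each vertex has its own safe bettor. Let $V_m$ be the set of vertices seen at least $m$ times with this pair. After each round, run the decoder on $V_1,\dots,V_n$. When it returns a clique, the second phase begins. In that phase, a single new bettor handles all vertices of the clique, and we predict $0$ on the other vertices.

At most $n$ bettors are ever used, so the terms $1/n$ in Lemma D.1 sum to at most $1$. Fix a good pair $(\Gamma,K)$, and let $m_i$ count the appearances of vertex $i$ in its first phase. The regret against $g_{\Gamma,K}$ is at most

$$1+9\sqrt{\ln n}\,\Big(\sqrt n+\sum_{i\in K}\sqrt{m_i}\Big).$$

Consider the sets $V_m$ just before the last round of the first phase. The decoder has not yet succeeded, and $|V_m|\le n/m$. So Lemma D.2 gives $|V_m\cap K|\le C_1\sqrt{n\ln N/m}$. Therefore

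$$\sum_{i\in K}\sqrt{m_i}\le1+\sum_{m=1}^n\frac{|V_m\cap K|}{\sqrt m}\le1+C_1\sqrt{n\ln N}\,(1+\ln n).$$

This holds on every sequence. The closure step completes part 1.

**Part 2.** Define $T$ experts. Expert $j$ follows the function $g_{\Gamma,K}$, if there is one, supported on the $j$-th distinct pair $(\Gamma,s)$ to appear. It predicts $0$ elsewhere. Add the complements of these experts, the two constants and the uniformly random expert. On every sequence, each function in $\mathcal B_N$ agrees with one of the experts.

Tasting is a two-armed bandit problem. With two arms and $O(T)$ experts, Exp4.P has regret $O(\sqrt{T\ln T})$ against all experts simultaneously with probability $1-1/T$, even against adaptive adversaries (Beygelzimer et al., 2011). This proves part 2.

**Part 3.** We may assume $\epsilon<1/3$. For a perfect square $N$, set

$$r=\sqrt N,\qquad T=Nr,\qquad s=\lceil N^{1/2-\epsilon/2}\rceil,\qquad R=T^{2/3-\epsilon}=N^{1-3\epsilon/2}.$$

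For a good pair $(\Gamma,K)$ with $|K|=s$, consider the following instance. For $i=1,\dots,N$ in turn, show $(\Gamma,s,i)$ until the learner tastes it or has declined it $r$ times. Fill any remaining rounds with an arbitrary context. Labels equal $+1$ where $g_{\Gamma,K}=1$. Elsewhere they equal $+1$ with probability $1/4$, independently.

Suppose that, for infinitely many $N$, an efficient learner has regret below $R$ on all these instances. Let $V$ be the set of vertices that it tastes before the filler rounds. A taste outside $K$ costs $1/2$ in expectation, and a vertex of $K$ that is never tasted costs $r$. Hence

$$\mathbb E|K\setminus V|\le R/r=o(s),\qquad \mathbb E|V|\le s+2R=o(s^2/\ln N).$$

By Markov's inequality, (5) holds with probability $1-o(1)$. The decoder then recovers $K$ from $V$.

Producing $V$ requires only the graph and *one* label for each vertex. So we have a polynomial-time algorithm that finds the planted clique with probability $1-o(1)$ from a graph with one such label per vertex.

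It remains to remove the labels. The number of vertices labeled $+1$ is $N_0=s+\mathrm{Binomial}(N-s,1/4)$, and it is at least $N/5$ with probability $1-o(1)$. So there is a value $N_0\in[N/5,N]$ given which the algorithm still succeeds with probability $1-o(1)$.

Given this value, the labeled graph can be sampled exactly from an ordinary planted clique instance with parameters $(N_0,s)$:

1. Label all its vertices $+1$.
2. Add $N-N_0$ vertices labeled $-1$, including each new edge independently with probability $1/2$.
3. Permute the vertices uniformly at random.

Given an instance on $N_0$ vertices, we try this for every perfect square $N\in[N_0,5N_0]$, and return any $s$-clique found within the original graph. With probability $1-o(1)$ we find one, and it is the planted clique because that clique is unique. Since $s\le N_0^{1/2-\epsilon/3}$ for large $N$, this contradicts Assumption 4.1. ∎

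### D.4 Proof of Theorem 4.2

**The instance.** Let $\delta=(D/T)^{1/3}/8$ and $B=\lceil\delta T\rceil$. Then $B\le T/2$ and $\delta^2B\le D$. Contexts are uniform on $\mathcal X=[100T^2]$.

Draw the values $g(x)$ independently from $\mathrm{Bernoulli}(\delta)$, and let $\mathcal B=\{0,1,g,1-g\}$. Labels equal $+1$ where $g=1$. Where $g=0$, they equal $+1$ with probability $1/4$. The regret is the expectation of the nonnegative quantity

$$X=\#\{t:g(x_t)=1,\ Z_t=0\}+\tfrac12\,\#\{t:g(x_t)=0,\ Z_t=1\}.$$

**A baseline that does not depend on $g$.** For each context $x$, run two safe bettors on the labels seen at $x$. The first, $\theta_x^+$, receives these labels, and the second, $\theta_x^-$, receives their negations. The baseline predicts

$$\delta+(1-\delta)\theta_x^+-\delta\theta_x^-\in[0,1].$$

Fix a labeled history of length at most $n$. Suppose that $x$ appears $m_x$ times with label sum $Y_x$, and let $c_x$ be $Y_x$ clipped to $[-\tau_{m_x},\tau_{m_x}]$. By Lemma D.1, the gain of the baseline at $x$ is at least

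$$\delta Y_x+(1-\delta)(Y_x-\tau_{m_x})_++\delta(-Y_x-\tau_{m_x})_+-1/n.$$

We have $Y_x=c_x+(Y_x-\tau_{m_x})_+-(-Y_x-\tau_{m_x})_+$ and $-\delta\le g(x)-\delta\le1-\delta$. Summing over the contexts that appear, the regret of the baseline against $g$ is at most

$$1+\sum_x\big(g(x)-\delta\big)c_x,\qquad\text{where }\|c\|\le9\sqrt{n\ln n}. \tag{6}$$

**The oracle.** Let $\Lambda_n=1+36\sqrt{(D+\ln n)\,n\ln n}$. The oracle follows the baseline until the regret of the baseline against $g$ exceeds $\Lambda_n$. It then *switches* and predicts $g$ from that point on. Its regret against $g$ is at most $\Lambda_n+1$ on every sequence. The closure step turns it into a learner for $\mathcal B$ with the claimed regret.

**The oracle rarely switches.** The $T$ contexts are distinct with probability at least $0.99$. Fix any sequence of distinct contexts. Consider an *ideal* experiment in which calls are answered as if the oracle never switched, and stop it at the $B$-th taste.

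In this experiment the answers carry no information about $g$. Given the learner's view, the values $g(x)$ are therefore independent. Their mean is $\delta$, except at the at most $B$ tasted contexts, where it lies in $[0,4\delta]$.

For any history chosen by the learner, the Cauchy–Schwarz inequality bounds the conditional mean of the sum in (6) by

$$3\delta\sqrt B\,\|c\|\le3\sqrt D\,\|c\|.$$

By Hoeffding's inequality, the sum exceeds its mean by more than $\sqrt{D+\ln n}\,\|c\|$ with probability at most $e^{-2D}n^{-2}$. Outside this event, (6) is at most $\Lambda_n$.

A call with horizon $n$ involves at most $n$ prefixes of its history and their negations. So it would cause a switch with probability at most $e^{-2D}$. By a union bound over the $e^D$ calls, the real and ideal experiments coincide until the latter stops, except with probability $e^{-D}\le0.01$.

**The regret.** In the ideal experiment, $g(x_t)$ is independent of the past and of $Z_t$. We may therefore read its values at tasted and at untasted contexts from two independent $\mathrm{Bernoulli}(\delta)$ sequences.

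- Since $\delta\le1/8$, Markov's inequality shows that the first $B$ entries of the first sequence contain at least $B/2$ zeros with probability at least $3/4$.
- Since $\delta T\ge C/8$, for large $C$ the first $\lfloor T/2\rfloor$ entries of the second sequence contain at least $\delta T/4$ ones with probability at least $3/4$.

The learner either tastes $B$ times or declines at least $T/2$ times. On both events above, $X$ has therefore reached $\delta T/4$ when the ideal experiment stops. Hence $X\ge\delta T/4$ in the real experiment with probability at least $0.48$.

Averaging over $g$, there is a fixed $g$ for which the regret is at least $0.12\,\delta T=0.015\,D^{1/3}T^{2/3}$. ∎
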